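# Report: The Precision of the Iterates in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Background

Starting from the origin, we seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$, of the possibly nonconvex problem
$$\min_{x\in\mathbb R^n} f(x).$$

Multi-precision methods [1, 2, 3] try to save time and energy by evaluating $f$ and $\nabla f$ in short formats. Monnet and Rahbarnia [1] point out that a routine working in a given format can only be called at points of that format. Their algorithm raises the precision, or gives up, when $u\|x_k\|/\|s_k\|$ exceeds a constant, where $u$ is the unit roundoff and $s_k$ is the step. Its complexity bound is conditional on not giving up, and does not say how many evaluations use a short format.

This report determines how many bits the evaluation points need, and shows that shorter formats give no worst-case saving in high dimension. Two assumptions describe the objective.

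**AS. 1.** *For $j=1,\dots,q$, the derivative $\nabla^jf$ is $L_j$-Lipschitz in the Euclidean operator norm. The constant $L_1$ is finite. For $j\ge2$, $L_j=\infty$ means that nothing is assumed.*

**AS. 2.** *One has $f(0)-\inf f\le\Delta$, and the set $\{f\le f(0)\}$ lies in the ball of radius $R\in(0,\infty]$ about the origin.*

The results are expressed with
$$\ell=\max_{1\le j\le q}\Big(\frac{\epsilon}{L_j}\Big)^{1/j},\qquad \kappa=\frac{L_1\ell}{\epsilon}\ge1,\qquad T=\frac{\Delta}{\epsilon\ell},\tag{1}$$
$$\Phi=\min\{T,\,R/\ell\},\qquad N_*=\min\{T,\,(R/\ell)^2\}.$$
We suppose throughout that $\Phi\ge1$.

Let $\mathbb F_p=\{k2^e: k,e\in\mathbb Z,\ |k|\le2^p\}$ and $u=2^{-p}$. As in [1], there is no underflow or overflow. A *$p$-bit format* is either a translate $a+\mathbb F_p^n$ or an arbitrary set of at most $2^{pn}$ points of $\mathbb R^n$.

A *solver*, possibly randomized, declares one format before it starts. It may declare $M$ more during the run, using everything it has seen. These are its *format changes*. An evaluation is *low-precision* if its argument lies in a format already declared, and *high-precision* otherwise. The setting of [1] has $M=0$ and the format $\mathbb F_p^n$. Format changes model the recentering used in iterative refinement [4] and in bit centering [5].

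Only the arguments of the evaluations are restricted. The solver's own vector arithmetic is exact, which idealizes the master copy of [6], and its output need not belong to a format.

We prove two bounds.

* **Above the threshold, no high-precision evaluation is needed** (Theorem 1). Suppose that $2^p\ge\max\{2^{18}\Phi,12q\}$ and that gradients have the accuracy stated in AS.3. Then an $\epsilon$-stationary point is found from gradients at points of $\mathbb F_p^n$ only, and the number of evaluations is independent of $n$. If only $2^p\ge12q$, the same holds with $O(2^{-p}T)$ format changes.
* **Below the threshold, order $N_*$ of them are needed** (Theorem 2). Suppose that $2^p\le c\Phi$ and $M=0$, or that $2^p(M+1)\le cT$ and $R\ge\Delta/\epsilon$, where $c>0$ depends only on $q$. In high dimension, every solver then needs $\Omega(N_*)$ high-precision evaluations. This holds even if all evaluations return all derivatives exactly and exponentially many low-precision ones are allowed.

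For $q=1$, $O(N_*)$ evaluations solve the problem with no use of low precision. The same is true for $q\ge2$ and $R\ge\ell\sqrt T$ if derivatives up to order $q$ are available [7]. In these cases, removing a bounded number of bits takes the high-precision work from zero to the full complexity of the problem.

The threshold $u\Phi\approx1$ is the test of [1] with the step length $\epsilon/L_1$ replaced by $\ell$. The two lengths agree when $q=1$. For smoother functions, much shorter arguments suffice, as Table 1 shows.

Table 1: Fixed finite $L_j$, $\Delta$, $R$, no format change, $\epsilon\to0$, gradients as in AS.3.

| Smoothness | Bits, up to $O(1)$ | Necessary in high dimension | Evaluations used |
|---|---|---|---|
| $q=1$ | $\log_2(1/\epsilon)$ | yes | $O(\epsilon^{-2})$ |
| $q=2$ | $\frac12\log_2(1/\epsilon)$ | yes | $O(\epsilon^{-7/4}\log\frac1\epsilon)$ |
| fixed $q\ge3$ | $\frac1q\log_2(1/\epsilon)$ | yes | $O(\epsilon^{-7/4}(\log\frac1\epsilon)^{\log_2q})$ |
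| analytic (Corollary 3) | $\log_2\log_2(1/\epsilon)$ | not proved | $\epsilon^{-7/4-o(1)}$ |

The analyses in [1, 2, 3] give sufficient conditions for particular algorithms. The usual treatment of a displaced argument, as in [8], regards it as an oracle error, which for the gradient is of first order in $u$. The lower bounds of [9, 10] count evaluations without regard to their arguments. To our knowledge, neither of the two bounds above was known. The ideas borrowed for their proofs are credited where they are used.

## 2 Finite Precision Evaluations

This section recovers the gradient at an arbitrary point from gradients at floating point vectors. For linear maps this can be done by cutting the argument into short slices [11]. For a nonlinear map, interpolation in all $n$ variables would have a cost growing with $n$. We use a recursion of one-dimensional interpolations, each of which roughly doubles the number of extra bits.

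**AS. 3.** *At a point $y$ of a declared format, the gradient routine returns $g(y)$ with*
$$\|g(y)-\nabla f(y)\|\le\omega\big(\|\nabla f(y)\|+\kappa\epsilon\big),\qquad \omega=\frac1{400\,q\,3^q\,\kappa}.$$

This allows an absolute error proportional to $\epsilon$ and a relative error proportional to $1/\kappa$. It follows from the model $\|\nabla f-g\|\le\omega_g\|g\|$ of [1] when $\omega_g\le\omega/2$.

In this section we assume that the maximum in (1) is attained at $j=q$, so that $L_q=\epsilon\ell^{-q}$. Otherwise, replace $q$ by the maximizing index. The hypotheses remain valid and the evaluation count does not increase.

### 2.1 Interpolation Near a Node

Let $I=\{-b_1,\dots,b_2\}$, with $b_1=\lfloor(q-1)/2\rfloor$ and $b_2=\lfloor q/2\rfloor$. Let $l_i$, $i\in I$, be the Lagrange polynomials for these $q$ nodes.

**Lemma 1.** *For $0<t\le1/4$, one has $\sum_{i\in I}|l_i(t)|\le1+2qt$, and for all $y,d\in\mathbb R^n$,*
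$$\Big\|\nabla f(y+td)-\sum_{i\in I}l_i(t)\nabla f(y+id)\Big\|\le tL_q\|d\|^q .$$

*Proof.* Pairing $j$ with $-j$ shows that $l_0(t)=\prod_{j\in I\setminus\{0\}}(1-t/j)$ lies in $[0,1]$. Hence $\prod_{j\in I}|t-j|\le t\,b_1!\,b_2!$. The central binomial coefficient is the largest, so for $i\ne0$,
$$|l_i(t)|\le\frac{t}{|t-i|}\,\frac{b_1!\,b_2!}{(b_1+i)!\,(b_2-i)!}\le2t .$$
This gives the first bound.

For a unit vector $e$, the function $\tau\mapsto e^T\nabla f(y+\tau d)$ has an $L_q\|d\|^q$-Lipschitz derivative of order $q-1$. Its interpolation error at $t$ is therefore at most $L_q\|d\|^q\prod_{j\in I}|t-j|/q!\le tL_q\|d\|^q$. □

### 2.2 Reconstructed Gradient

Let the format be $a+\mathbb F_p^n$ and let $x\in\mathbb R^n$. If $x_i\neq a_i$, let $h_i$ be the power of two in $[4u|x_i-a_i|,\,8u|x_i-a_i|)$. Otherwise let $h_i=0$. For $k\ge0$, put
$$j_k=2^k+k-1,\qquad t_k=2^{j_k-j_{k+1}}=2^{-2^k-1},\qquad \Lambda_k=2^{-j_k}\prod_{i=1}^n h_i\mathbb Z .$$
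Note that $t_k\le1/4$ and $\sum_kt_k<1/2$.

We define $G_k$ on $a+\Lambda_k$ by recursion, starting with $G_0=g$. Given $y\in a+\Lambda_{k+1}$, round each component down to obtain $y'\in a+\Lambda_k$. The vector $d=(y-y')/t_k$ belongs to $\Lambda_k$, so we may set
$$G_{k+1}(y)=\sum_{i\in I}l_i(t_k)\,G_k(y'+id).\tag{2}$$
Finally, let $k_*=\lceil\log_2\log_2(2\kappa)\rceil$ and round $x$ down to $\tilde x\in a+\Lambda_{k_*}$. The *reconstructed gradient* is $G(x)=G_{k_*}(\tilde x)$.

**Lemma 2.** *Suppose that AS.1 and AS.3 hold, $2^p\ge12q$ and $u\|x-a\|\le2^{-14}\ell$. Then $G(x)$ uses at most $q^{k_*}$ evaluations, all at points of $a+\mathbb F_p^n$, and*
$$\|G(x)-\nabla f(x)\|\le\frac1{99}\Big(\epsilon+\frac{\|G(x)\|}{\kappa}\Big).\tag{3}$$

*Proof.* The count follows from (2). Put $r=\|h\|$, so that $r\le2^{-11}\ell$.

The direction in (2) satisfies, componentwise,
$$|d|\le2^{-j_k}h/t_k=2^{2-k}h.$$
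Each node $y'+id=y+(i-t_k)d$ thus differs from $y$ by at most $q2^{2-k}h$. Summing over $k$ and including the initial rounding, every evaluation point differs from $x$ by at most $9qh$. Its offset from $a$ has components $m_ih_i$, with integers $|m_i|\le2^{p-2}+9q\le2^p$. It therefore belongs to $a+\mathbb F_p^n$.

Let $E_k$ be the largest value of $\|G_k-\nabla f\|$ over the points used at level $k$. Since $9qr\le q\ell$ and $L_1\ell=\kappa\epsilon$, AS.3 gives
$$E_0\le\omega\big(\|\nabla f(x)\|+2q\kappa\epsilon\big).$$
Lemma 1 gives $E_{k+1}\le(1+2qt_k)E_k+t_kL_q(4r)^q$. Since $\prod_k(1+2qt_k)\le e^q\le3^q$,
$$E_{k_*}\le3^qE_0+\frac\epsilon2\Big(\frac{12r}{\ell}\Big)^q\le\frac{\|\nabla f(x)\|}{400\kappa}+\frac{\epsilon}{200}+\frac{6\epsilon}{2048}.$$
Moreover $2^{j_{k_*}}\ge\kappa$, so $\|\nabla f(\tilde x)-\nabla f(x)\|\le L_1r/\kappa\le\epsilon/2048$. The total error $E=\|G(x)-\nabla f(x)\|$ is thus at most $(\epsilon+\|\nabla f(x)\|/\kappa)/100$. Using $\|\nabla f(x)\|\le\|G(x)\|+E$ and $\kappa\ge1$ yields (3). □

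## 3 Finite Precision Algorithm

Algorithm 1 feeds the reconstructed gradient to a restarted heavy-ball iteration. The frictionless iteration and its trapezoidal analysis are due to Marumo and Takeda [12]. Restarting after a large displacement goes back to Li and Lin [13]. Section 4 verifies that this iteration tolerates the error (3) and that its path is short.

Let $\ell_2=(\epsilon/L_2)^{1/2}$, with $\ell_2=0$ if $q=1$, and define
$$K=\max\big\{1,\lfloor(L_1\ell_2/\epsilon)^{1/2}\rfloor\big\},\qquad\theta=\frac{K\epsilon}{2L_1}.$$
Since $\ell_2\le\ell$, one has
$$K^2\le\kappa,\qquad K\theta\le\ell/2.\tag{4}$$
If $K\ge2$, one also has
$$K\theta\le\ell_2/2,\qquad \epsilon/\ell_2\le L_1.\tag{5}$$
When $K=1$, the iteration is quadratic regularization with the fixed parameter $\sigma=2L_1$.

---

**Algorithm 1** Minimization with low-precision arguments

**Step 0: Initialization.** The constants $\epsilon$, $p$ and $L_1,\dots,L_q$ are given. Set $\hat x=a=0$ and declare the format $\mathbb F_p^n$.

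**Step 1: Start of an epoch.** Set $x_0=\hat x$, $s_0=0$ and $k=1$.

**Step 2: Format check.** If $u\|x_{k-1}-a\|>2^{-14}\ell$, set $a=x_{k-1}$ and declare the format $a+\mathbb F_p^n$.

**Step 3: Step calculation.** Set $s_k=s_{k-1}-G(x_{k-1})/L_1$.

**Step 4: Restart test.** If $\|s_k\|>\theta$, set $\hat x=x_{k-1}+s_k/2$ and go to Step 1.

**Step 5: Termination test.** If $k=K$, return $\bar x=\frac1K\sum_{i=0}^{K-1}x_i$. Otherwise set $x_k=x_{k-1}+s_k$, increase $k$ by one and go to Step 2.

---

## 4 Proof of convergence

In this section, AS.1–AS.3 hold and $2^p\ge12q$. Step 2 ensures that Lemma 2 applies to every call of $G$.

Suppose that $\|s_0\|,\dots,\|s_k\|\le\nu$ for some $\nu\ge\theta$. Then $\|G(x_i)\|\le2L_1\nu$ for $i<k$, and $\epsilon\le2L_1\nu/K$. By (3) and (4),
$$\|G(x_i)-\nabla f(x_i)\|\le\frac{L_1\nu}{24K}\qquad(0\le i<k).\tag{6}$$

**Lemma 3.** *A point returned at Step 5 is $\epsilon$-stationary.*

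*Proof.* The average of the $G(x_i)$ is $-L_1s_K/K$, which has norm at most $\epsilon/2$. By (6) with $\nu=\theta$, it is within $\epsilon/48$ of the average of the $\nabla f(x_i)$.

If $K=1$, the latter average is $\nabla f(\bar x)$. If $K\ge2$, expand each $\nabla f(x_i)$ about $\bar x$. The linear terms cancel, and by (5) the remainders are at most $L_2(K\theta)^2/2\le\epsilon/8$. The three contributions sum to less than $\epsilon$. □

**Lemma 4.** *If an epoch ends at Step 4 with $\|s_k\|=\nu>\theta$, the new point $\hat x$ satisfies $f(\hat x)\le f(x_0)-L_1\nu^2/4$.*

*Proof.* For $1\le i<k$, the error bound of the trapezoidal rule gives
$$f(x_i)-f(x_{i-1})\le\tfrac12\big(\nabla f(x_{i-1})+\nabla f(x_i)\big)^Ts_i+\tfrac1{12}L_2\theta^3 .$$
For the last half step,
$$f(\hat x)-f(x_{k-1})\le\tfrac12\nabla f(x_{k-1})^Ts_k+\tfrac18L_1\nu^2 .$$
Add these inequalities and replace $\nabla f$ by $G$. By (6), the replacement costs at most $L_1\nu^2/24$. The cubic terms occur only if $K\ge2$, and by (5) their sum is at most
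$$\frac{L_2\ell_2\theta^2}{24}=\frac{\epsilon\theta^2}{24\ell_2}\le\frac{L_1\nu^2}{24}.$$
Since $G(x_i)=L_1(s_i-s_{i+1})$ and $s_0=0$, the inner products telescope:
$$\frac{L_1}2\sum_{i=1}^{k-1}(s_{i-1}-s_{i+1})^Ts_i+\frac{L_1}2(s_{k-1}-s_k)^Ts_k=-\frac{L_1}2\nu^2 .$$
The result follows from $-\frac12+\frac18+\frac1{24}+\frac1{24}<-\frac14$. □

**Theorem 1.** *Suppose that AS.1–AS.3 hold and $2^p\ge12q$. Algorithm 1 returns an $\epsilon$-stationary point after at most*
$$\Big(K+\frac{16L_1\Delta}{K\epsilon^2}\Big)\,q^{\lceil\log_2\log_2(2\kappa)\rceil}\tag{7}$$
*gradient evaluations, all of them low-precision. It makes at most $2^{18-p}T$ format changes. If $2^p\ge2^{18}\Phi$, it makes none.*

*Proof.* By Lemma 4, $\sum\nu^2\le4\Delta/L_1$, where the sum runs over the restarts. There are thus at most $4\Delta/(L_1\theta^2)=16L_1\Delta/(K\epsilon)^2$ restarts. Each epoch calls $G$ at most $K$ times, so Lemmas 2 and 3 give the first statement.

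Consider the polygonal path through the successive arguments of $G$. An epoch ending in a restart contributes a length of at most $K\nu\le K\nu^2/\theta=2L_1\nu^2/\epsilon$. The last epoch contributes at most $\ell/2$. The total length is at most
$$8\Delta/\epsilon+\ell/2\le9T\ell.$$
Consecutive centers $a$ lie on this path and are more than $2^{p-14}\ell$ apart. This bounds the number of format changes.

Every epoch starts in $\{f\le f(0)\}$, so the arguments of $G$ also have norm at most $R+\ell/2$. Their norm is therefore at most $9\Phi\ell$. If $2^p\ge2^{18}\Phi$, the test at Step 2 is never met. □

## 5 Worst-Case Objective

The hard objective is a chain of $N$ links along hidden directions. Randomly rotated chains, and the use of a bounded map to neutralize large queries, come from Carmon, Duchi, Hinder and Sidford [9]. A smooth indicator of progress along a chain appears in [14].

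Those chains reveal the next direction to any query that has completed the preceding links. Ours also requires a second block of variables to be within unit distance of a target. The target moves with the chain, which takes it away from every format declared earlier.

### 5.1 Construction

Fix a nonincreasing $C^\infty$ function $\beta$, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Fix a convex $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi'=1$ on $[2,\infty)$.

Let $\lambda=(\lambda_1,\dots,\lambda_N)$ be link lengths, with $\lambda_i\ge6$. Mollifying piecewise linear functions at scale $1/4$ gives the following $C^\infty$ functions. Their derivatives of each positive order are bounded independently of $\lambda$.

* $\chi:\mathbb R\to[0,3]$ is constant on $(-\infty,-2]$, has slope $-1$ on $[-1,1]$, and vanishes on $[2,\infty)$.
* $A_i$ satisfies $0\le A_i'\le1$. It vanishes on $[-\frac12,\frac12]$, has slope $1$ on $(-\infty,-1]\cup[1,\lambda_i]$, and is constant on $[\lambda_i+1,\infty)$.
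* $B_i$ satisfies $0\le B_i'\le1$. It vanishes on $(-\infty,\frac12]$ and equals $\lambda_i/2$ on $[\lambda_i-1,\infty)$.

For $\xi\in\mathbb R^N$, put
$$\Gamma(\xi)=\sum_{i=1}^N\chi(\xi_i)\;\beta\Big(\sum_{j<i}\beta(\xi_j-\lambda_j+1)^2\Big).\tag{8}$$
The $i$th summand is supported in
$$\Omega_i=\{\xi:\ \xi_i\le2,\ \ \xi_j\ge\lambda_j-1\text{ for all }j<i\}.$$
These closed sets are pairwise disjoint, so at most one summand is nonzero near any point. In particular, $0\le\Gamma\le3$.

A componentwise map with bounded scalar derivatives has derivatives bounded independently of the dimension, and so does $w\mapsto\beta(\|w\|^2)$. Hence each derivative of $\Gamma$ is bounded by a constant depending only on its order. Fix an absolute constant $\mu\ge1+\sup\|\nabla\Gamma\|$.

Write $n=n_1+n_2$. Let $V=(v_1,\dots,v_N)\in\mathbb R^{n_1\times N}$ have orthonormal columns, and let $W=(w_1,\dots,w_N)\in\mathbb R^{n_2\times N}$. We call $(v_i,w_i)$ the $i$th *link*. With $S=C_1\|\lambda\|$, for a sufficiently large absolute constant $C_1\ge3$, define
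$$\rho(x)=\beta\Big(\frac{\|x\|^2}{16S^2}\Big)x,\qquad Q(x)=S^2\psi\Big(\frac{\|x\|^2}{S^2}\Big).$$
Then $\rho(x)=x$ for $\|x\|\le2S$, and $\|\rho(x)\|\le3S$ everywhere. For $(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$, set
$$\xi=V^T\rho(x),\qquad z=y-\sum_{i=1}^NB_i(\xi_i)w_i,\tag{9}$$
$$F(x,y)=-\mu\sum_{i=1}^NA_i(\xi_i)+\beta(\|z\|^2)\big(\Gamma(\xi)-3\big)+\sqrt{1+\|z\|^2}+Q(x)+Q(y).\tag{10}$$

### 5.2 Smoothness and Stationary Points

**Lemma 5.** *Suppose that $\|W\|\le2$. The derivatives of $F$ of orders $2,\dots,q+1$ are bounded by a constant $C_q\ge1$ depending only on $q$. Moreover $F(0)-\inf F\le2\mu\sum_i\lambda_i$, and $\{F\le F(0)\}$ lies in the ball of radius $3S$.*

*Proof.* View the first three terms of (10) as a function $\tilde F(\xi,y)$. The map $(\xi,y)\mapsto z$ has bounded derivatives of all positive orders. Thus $\|\nabla\tilde F\|=O(\sqrt N)$, and the higher derivatives of $\tilde F$ are bounded independently of $N$ and $\lambda$.

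By scaling, $\|\nabla^k\rho\|=O(S^{1-k})$ for $k\ge1$, and $\|\nabla^kQ\|=O(S^{2-k})$ for $k\ge2$. In the chain rule for a derivative of order $k\ge2$, the factor $\nabla\tilde F$ only multiplies $\nabla^k\rho$. This product is $O(\sqrt N/S)=O(1)$, and all other terms are bounded.

Next, $F(0)\le1$ and $\tilde F\ge-\mu\sum_i(\lambda_i+1)-2$. This gives the bound on the gap. It also shows that on $\{F\le F(0)\}$,
$$Q(x)+Q(y)\le2\mu\sum_i\lambda_i\le S^2$$
when $C_1$ is large. Since $\psi(t)\ge t-2$, both $\|x\|^2$ and $\|y\|^2$ are at most $3S^2$ there. □

**Lemma 6.** *If $\|W\|\le2$ and $\|\nabla F(x,y)\|\le1/10$, then $\xi_i\ge\lambda_i$ for every $i$.*

*Proof.* If $\|x\|\ge2S$, then $\|\nabla Q(x)\|\ge4S$, while the rest of $\nabla_xF$ is $O(\sqrt N)$. This is impossible for large $C_1$. So $\|x\|<2S$, and $\rho$ is the identity near $x$.

One has
$$\nabla_yF=\Big(2\beta'(\|z\|^2)(\Gamma-3)+\frac1{\sqrt{1+\|z\|^2}}\Big)z+\nabla Q(y).$$
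The product $\beta'\cdot(\Gamma-3)$ is nonnegative. The vector $\nabla Q(y)$ is a nonnegative multiple of $y$, and it vanishes unless $\|y\|>S$. Since $\|y-z\|\le\|\lambda\|\le S$, it follows that $z^T\nabla Q(y)\ge0$. Hence $\|z\|/\sqrt{1+\|z\|^2}\le1/10$, and $\|z\|<1/2$. Near the point, therefore, $\beta(\|z\|^2)=1$ and $Q(y)=0$.

Put $H(\xi)=\Gamma(\xi)-\mu\sum_iA_i(\xi_i)$ and write $\nabla Q(x)=\alpha x$, with $\alpha\ge0$. Then
$$\nabla_xF=V\nabla H(\xi)+\alpha x-V\operatorname{diag}\big(B_i'(\xi_i)\big)W^T\nabla_yF,$$
and consequently
$$\|V\nabla H(\xi)+\alpha x\|\le3/10.\tag{11}$$

We claim that $\alpha\|\lambda\|\le3/10$. Assume $\alpha>0$, so that $\|x\|>S$. Let $\bar\xi$ be the projection of $\xi$ onto $\prod_i[-2,\lambda_i+1]$, and put $\tilde x=x-V\bar\xi$. One has $\partial_iH=0$ when $\xi_i>\lambda_i+1$, and $\partial_iH=-\mu$ when $\xi_i<-2$. Thus
$$\tilde x^TV\nabla H=(\xi-\bar\xi)^T\nabla H\ge0,\qquad \tilde x^Tx=\|\tilde x\|^2+(\xi-\bar\xi)^T\bar\xi\ge\|\tilde x\|^2.$$
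With (11), this gives $\alpha\|\tilde x\|\le3/10$. The claim follows from $\|\tilde x\|\ge S-2\|\lambda\|\ge\|\lambda\|$.

Suppose now that $i$ is the first index with $\xi_i<\lambda_i$. Projecting (11) on $v_i$ gives
$$\partial_iH\ge-3/10-\alpha\xi_i\ge-6/10.$$
If $|\xi_i|\le1$, then $\xi\in\Omega_i$ and $\partial_i\Gamma=\chi'(\xi_i)=-1$, so $\partial_iH\le-1$. Otherwise $A_i'(\xi_i)=1$, and $\partial_iH\le\|\nabla\Gamma\|-\mu\le-1$. Both cases are contradictory. □

### 5.3 Information Given by an Evaluation

Let $F_j$ be obtained by keeping only the terms with $i\le j$ in (8)–(10), with $S$ and $\mu$ unchanged. It depends only on the first $j$ links. Define the targets
$$c_j=\frac12\sum_{i\le j}\lambda_iw_i.$$

**Lemma 7.** *Let $j<N$, and suppose that $|\xi_i|<1/2$ for all $i>j$. Then $F=F_{j+1}$ near $(x,y)$. If also $\|y-c_j\|>1$, then $F=F_j$ near $(x,y)$.*

*Proof.* Near the point, $A_i(\xi_i)$ and $B_i(\xi_i)$ vanish for $i>j$, and so do the summands of $\Gamma$ with $i\ge j+2$. This proves the first statement. It also shows that $F-F_j$ is locally the product of $\beta(\|z\|^2)$ and the summand $j+1$ of $\Gamma$.

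If this product does not vanish on a neighborhood of the point, then $\xi\in\Omega_{j+1}$ and $\|z\|^2\le1/2$. The first condition gives $B_i(\xi_i)=\lambda_i/2$ for $i\le j$, so $z=y-c_j$. The second then gives $\|y-c_j\|<1$. □

## 6 Proof of the lower bound

We first show that a $p$-bit format is unlikely to pass near a target that has made a random move of length a large multiple of $2^p$.

**Lemma 8.** *Let $m=n_2\ge pn_1$, and let $\mathcal C$ be the projection of a $p$-bit format onto the $y$-block. Let $Y\in\mathbb R^m$ be Gaussian, with any mean and with covariance $s^2I$, where $s\ge2^{p+12}/\sqrt m$. Then*
$$\mathbb P\big(\operatorname{dist}(Y,\mathcal C)\le1\big)\le2^{-m}.$$

*Proof.* The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Any given unit ball thus contains $Y$ with probability at most $(e/(ms^2))^{m/2}\le2^{-(p+11)m}$. A finite format has at most $2^{pn}\le2^{(p+1)m}$ points, so a union bound settles that case.

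For a translate of $\mathbb F_p^n$, absorb the translation into the mean and put $\tau=\sqrt{2/m}$. Each $Y_i$ has a unimodal density bounded by $1/(2s)$. The values of this density on a $64\tau$-separated set sum to at most $1/(64\tau)+1/s$.

The elements of $\mathbb F_p$ of modulus at least $64\tau2^p$ are $64\tau$-separated. The others lie in an interval of length $128\tau2^p$. Therefore
$$\mathbb P\big(\operatorname{dist}(Y_i,\mathbb F_p)\le\tau\big)\le\frac1{32}+\frac\tau s\big(64\cdot2^p+3\big)\le\frac1{16}.$$
If $\operatorname{dist}(Y,\mathbb F_p^m)\le1$, at least $m/2$ of these independent events occur. This has probability at most $2^m16^{-m/2}=2^{-m}$. □

**Theorem 2.** *For each $q\ge1$ there are constants $c,C>0$ with the following property. Let the integers $p\ge1$, $M\ge0$ and $Z\ge1$ satisfy*
$$2^p\le c\,\min\Big\{\frac T{M+1},\ \frac{R}{\ell\sqrt{M+1}}\Big\},\qquad n\ge C\,p\,T^2\log(TZ).\tag{12}$$
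*Consider a solver whose evaluations return the exact value and all derivatives of the objective. Suppose that it makes at most $M$ format changes and at most $Z$ evaluations, of which fewer than $cN_*$ are high-precision. Then there is a $C^\infty$ function satisfying AS.1 and AS.2 on which, with probability at least $3/4$, its output is not $\epsilon$-stationary.*

*Proof.* **Parameters.** We choose $c_1\in(0,1)$ small in terms of $q$, and then $c\le c_1/2$ small. By (12), $M+1\le cN_*$. Put
$$D=\lfloor c_1N_*/(M+1)\rfloor,\qquad N=2(M+1)D,$$
so that $c_1N_*\le N\le2c_1N_*$. Call the indices $1,D+1,2D+1,\dots$ *long*. Set $\lambda_i=2^{p+13}$ for long indices and $\lambda_i=6$ for the others. Then
$$\sum_i\lambda_i\le(12c_1+2^{14}c)\,T,\qquad\|\lambda\|^2\le(72c_1+2^{27}c^2)(R/\ell)^2 .\tag{13}$$

Let $b$ be a power of two in $[10C_q\ell,20C_q\ell]$, and put $f(\cdot)=10\epsilon b\,F(\cdot/b)$. Suppose that $\|W\|\le2$. By Lemma 5, for $j\le q$ the Lipschitz constant of $\nabla^jf$ is at most
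$$10\epsilon C_qb^{-j}\le\epsilon\ell^{-j}\le L_j.$$
By Lemma 5 and (13), AS.2 holds when $c_1$ and $c$ are small. Division by $b$ maps $p$-bit formats to $p$-bit formats. We may therefore work with $F$ and the tolerance $1/10$.

Take
$$n_1=\big\lceil N+72S^2\ln\big(20N^2(Z+1)\big)\big\rceil,\qquad n_2=n-n_1.$$
Since $N$ and $S$ are $O(T)$, condition (12) gives $n_2\ge pn_1$ for large $C$. Draw $V$ uniformly among matrices with orthonormal columns. Independently, draw the $w_i$ as independent $\mathcal N(0,I/n_2)$ vectors. Fix the solver's random seed.

**An auxiliary run.** We answer the solver using a counter $j$, initially zero.

* After a format is declared, including the first, $j$ moves to the smallest long index larger than $j$.
* A low-precision evaluation is answered with $F_j$.
* A high-precision evaluation is answered with $F_{j+1}$, and $j$ increases by one.

The run is stopped if the solver attempts to exceed one of its budgets. Declarations add at most $(M+1)D=N/2$ to the counter, and high-precision evaluations add less than $cN_*\le N/2$. So $j<N$ throughout.

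Everything the solver does before the counter exceeds a given value $j$ is a function of the first $j$ links. This includes whether it submits a point or declares a format while the counter equals $j$.

**Three events.** Let $\mathcal E_1$ be the event that, for every $j$, each point evaluated or output at counter value $j$ satisfies $|\xi_i|<1/2$ for all $i>j$. Given the first $j$ links, each such $v_i$ is uniform on the unit sphere of a subspace of dimension at least $n_1-N$.

For $v$ uniform on the unit sphere of $\mathbb R^d$ and a unit vector $e$, one has $\mathbb P(|v^Te|\ge t)\le2\exp(-dt^2/2)$ [15]. Use $\|\rho(x)\|\le3S$ and take a union bound over $i$, $j$ and the position of the point in the run. This gives
$$\mathbb P(\mathcal E_1^c)\le2N^2(Z+1)\exp\Big(-\frac{n_1-N}{72S^2}\Big)\le\frac1{10}.$$

Let $\mathcal E_2$ be the following event. Whenever a format is declared at counter value $j$, and $j'$ is the next long index, its $y$-projection is at distance greater than $1$ from every $c_k$ with $k\ge j'$.

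At most one format is declared at each counter value. Given the first $j$ links, that format is fixed, and $c_k$ is Gaussian with covariance $s^2I$, where
$$s\ge\frac{\lambda_{j'}}{2\sqrt{n_2}}=\frac{2^{p+12}}{\sqrt{n_2}}.$$
Lemma 8 gives $\mathbb P(\mathcal E_2^c)\le N^22^{-n_2}$.

Let $\mathcal E_3$ be the event $\|W\|\le2$. One has $\mathbb P(\|W\|>1+\sqrt{N/n_2}+t)\le\exp(-n_2t^2/2)$ [16]. Since $n_2\ge72N$, it follows that $\mathbb P(\mathcal E_3^c)\le e^{-n_2/8}$. The three events hold together with probability at least $3/4$.

**Conclusion.** Suppose that they hold. A low-precision argument submitted at counter value $j$ lies in a format declared earlier, so $\mathcal E_2$ gives $\|y-c_j\|>1$. By $\mathcal E_1$ and Lemma 7, every answer of the auxiliary run is the correct answer for $F$. By induction, the true run coincides with the auxiliary one.

The output is produced at a counter value below $N$, so $|\xi_N|<1/2$. By Lemma 6, the gradient of $F$ at the output has norm larger than $1/10$.

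This holds for every seed. Averaging over the seed yields a pair $(V,W)$ with $\|W\|\le2$ for which the solver fails with probability at least $3/4$. □

## 7 Consequences for Multi-Precision Methods

The lower bounds in this section are in the sense of Theorem 2: they hold once the dimension is large enough for the evaluation budget.

**Corollary 1.** *Fix $q$ and finite $L_1,\dots,L_q$, $\Delta$, $R$, and let $\epsilon\to0$. For solvers that evaluate only on $\mathbb F_p^n$, with gradients satisfying AS.3, the number of bits that is necessary and sufficient is*
$$p=\frac1q\log_2\frac1\epsilon+O(1).$$
*For $q=2$, a gradient routine with arguments in $\mathbb F_p^n$ and relative error $O(u)$ suffices to reach $\epsilon=O(u^2)$, in $O(\epsilon^{-7/4}\log(1/\epsilon))$ evaluations.*

*Proof.* For small $\epsilon$, one has $\ell=(\epsilon/L_q)^{1/q}$ and $\Phi=R/\ell$. Apply Theorem 1, and Theorem 2 with $M=0$.

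For $q=2$, both $1/\Phi$ and the constant $\omega$ of AS.3 are of order $\sqrt\epsilon$. The hypotheses of Theorem 1 thus hold when $\epsilon$ is a large enough multiple of $u^2$. Since $K$ is of order $\epsilon^{-1/4}$, (7) gives the count. □

The exponent $7/4$ is optimal for deterministic first-order methods in high dimension, even with unrestricted arguments [10]. Halving the length of the arguments therefore costs at most a logarithmic factor in evaluations. By comparison, the test of [1] can already be met at a gradient norm of order $u$.

**Corollary 2.** *Let $q=1$, let $\Phi$ be large, and let AS.3 hold. Fix $\alpha\ge0$, and charge $p^\alpha$ for an evaluation, where $p\ge1$ is the least integer such that its argument lies in $\mathbb F_p^n$. In high dimension, the optimal worst-case cost of succeeding with probability $1/2$ is $\Theta(N_*(\log\Phi)^\alpha)$. A single precision level attains it.*

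*Proof.* Each evaluation costs at least one, so a cost budget also bounds $Z$. Theorem 2, with $M=0$ and $p=\lfloor\log_2(c\Phi)\rfloor$, then gives the lower bound.

For the upper bound, take $p=\lceil\log_2\Phi\rceil+18$ in Theorem 1. If $R$ is finite, $f$ has a minimizer of norm at most $R$, so $\Delta$ can be replaced by $\min\{\Delta,L_1R^2/2\}$ in (7). The number of evaluations is then $O(N_*)$. □

Under the smoothness assumption of [1] and this cost model, switching between precision levels gains at most a constant factor in the worst case. This is consistent with the savings on test problems reported in [2].

Recentering removes this obstruction, provided that it is done often enough. For $R\ge\Delta/\epsilon$ and $12q\le2^p\le cT/2$, Theorems 1 and 2 place the transition at $M=\Theta(uT)$. With a large multiple of $uT$ recenterings, no high-precision argument is needed. With a small multiple, $\Omega(T)$ are needed, however the formats are designed.

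**Corollary 3.** *Suppose that AS.1 holds for all $j$ with $L_j=A\,j!\,r_0^{-j}$, and that AS.2 holds with $r_0\le R<\infty$. Fix these constants and let $\epsilon\to0$. Algorithm 1 finds an $\epsilon$-stationary point with arguments in $\mathbb F_p^n$, where*
$$p=\log_2\log_2(A/\epsilon)+\log_2(R/r_0)+O(1).$$
*It uses $\epsilon^{-7/4}\exp\big(O((\log\log\frac1\epsilon)^2)\big)$ gradients, which must satisfy AS.3 with $\omega=\epsilon^{O(1)}$.*

*Proof.* Take $q=\lceil\log_2(A/\epsilon)\rceil$. Then $r_0/(2q)\le\ell\le r_0$, so $\Phi\le2qR/r_0$ and $\kappa\le A/\epsilon$. Apply Theorem 1 with the least $p$ such that $2^p\ge2^{19}qR/r_0$. □
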